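# On the Cost of Confidence Intervals for the Number of Local Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bounds for the number of local optima that rest on repetitions grow at most quadratically with the number of restarts. We ask whether a procedure that may evaluate the objective function anywhere can do better. For steepest ascent on $n$-bit strings the worst-case answer is essentially negative. For each fixed $\varepsilon>0$, no procedure with $q$ evaluations can tell apart the powers of two between $\mathrm{poly}(n)\,q^2$ and $2^n/(\mathrm{poly}(n)\,q^{1+\varepsilon})$ as values of this number. This holds even for polynomially bounded integer objectives whose basin sizes all lie within a factor $1\pm1/n$ of their mean. For such landscapes about $2^{n/3}$ evaluations are necessary and sufficient. If the basins also have similar profiles, an estimator given here attains polynomial-factor accuracy with about $2^{n/4}$ evaluations, and this exponent is again optimal.

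## 1 Introduction

The local optima of a landscape can seldom be enumerated, so their number is usually estimated from restarts of a local search. Such estimates use the search only as a device for sampling optima. A landscape offers much more than a sample: one can record the whole ascent, walk back down from the optimum, and measure its basin of attraction. It is natural to ask how much this freedom is worth.

We consider an objective function $g:\{0,1\}^n\to\mathbb Z$ with the bit-flip neighbourhood. A point is a *local optimum* if no neighbour has a greater value, and $\nu$ denotes the number of such points. *Steepest ascent* moves from any other point to its best neighbour, with ties broken by a fixed rule. The *basin* of an optimum is the set of points from which the ascent reaches it. A *restart* is an ascent from a uniformly random point, and $p_1,\dots,p_\nu$ are the probabilities of its outcomes. We call a landscape

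- *nearly isotropic* if $|\nu p_j-1|\le 1/n$ for all $j$;
- *$D$-bounded* if its values lie in $\{0,\dots,D\}$, so that a restart takes at most $(n+1)(D+1)$ evaluations.

A *procedure with budget $q$* is a randomized algorithm that evaluates $g$ at no more than $q$ adaptively chosen points and has no other access to $g$. Its computing time is unrestricted.

Eremeev and Reeves [1] derived confidence intervals for $\nu$ from the first repetition time and the Schnabel census under the isotropic assumption $p_j=1/\nu$. They proved that the lower bounds from the first repetition time are valid for every $p$. They also observed that their bounds grow only quadratically with the number of restarts, which they regarded as a serious limitation. Other estimators based on restarts are compared in [2].

Several approaches avoid waiting for repetitions. One may test random points for local optimality [3], or measure the basins themselves [4], much as connected components are counted in [5]. Order or convexity in a sampled set can also remove the birthday barrier [6]. On the negative side, there are query lower bounds for finding one local optimum [7, 8] and for estimating the size of a tree explored from its root [9]. There are also hardness results for counting locally optimal structures in explicitly given graphs [10]. We know of no lower bound for adaptive estimation of $\nu$ when the basins have nearly equal sizes. This is the case in which measurement looks most promising: no optimum can hide in a tiny basin, and the size of any one basin determines $\nu$ approximately.

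In this paper we show that in the worst case the quadratic limitation applies to all procedures. Up to polynomial factors and a factor $q^\varepsilon$, it persists until the budget is large enough to enumerate an entire basin. Thus the better of the first repetition time and simple random sampling is essentially optimal on nearly isotropic, polynomially bounded landscapes. The situation changes when the basins are similar in profile as well as in size, and we determine the cost in that case too.

The paper is organized as follows. Sect. 2 states the main result and gives the matching estimators. In Sect. 3 we construct random trees whose sizes cannot be told apart by sampling and local exploration. Sect. 4 turns these trees into landscapes and completes the proof. The results are discussed in Sect. 5.

## 2 Confidence Intervals under a Budget

For an optimum $o$ and an integer $h\ge0$, the *$h$-cap* of $o$ is the set of points $x$ in its basin with $g(x)\ge g(o)-h$. Let $a_h(o)$ be its size. The basins are *$\kappa$-similar* if $a_h(o)\le\kappa\,a_h(o')$ for all $h,o,o'$. Distances between distributions are taken in total variation, and logarithms are to base 2.

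**Proposition 1.** *For every $\varepsilon\in(0,1]$ there is a constant $c$ such that the following holds for all sufficiently large $n$ and all $q\ge1$. With each power of two $\nu$ in the range*

$$n^c q^2\le\nu\le\frac{2^n}{n^c q^{1+\varepsilon}}\tag{1}$$

*one can associate a random landscape $g_\nu$ so that:*

*(a) every realization of $g_\nu$ is $n^c$-bounded and nearly isotropic, and has exactly $\nu$ local optima;*

*(b) the output distributions of any procedure with budget $q$ on any two of the $g_\nu$ are within distance $c/n$.*

*For $\varepsilon=1$, every realization also has $n^c$-similar basins.*

The proof occupies Sects. 3 and 4. Suppose that the range (1) contains a power of two, and let $\nu_-$ and $\nu_+$ be the least and the greatest of them. Then a valid interval usually has to cover all of $[\nu_-,\nu_+]$.

**Corollary 1.** *Let a procedure with budget $q$ return $[\nu_1,\nu_2]$, where $P\{\nu<\nu_1\}\le\alpha_1$ and $P\{\nu_2<\nu\}\le\alpha_2$ on every $n^c$-bounded nearly isotropic landscape. Then for each power of two $\nu$ in (1) there is such a landscape with $\nu$ optima on which*

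$$P\{\nu_1\le\nu_-,\ \nu_2\ge\nu_+\}\ge1-\alpha_1-\alpha_2-2c/n .$$

**Proof.** On $g_{\nu_-}$ we have $P\{\nu_1>\nu_-\}\le\alpha_1$, and on $g_{\nu_+}$ we have $P\{\nu_2<\nu_+\}\le\alpha_2$. By (b), both bounds hold on $g_\nu$ with $c/n$ added. Some realization of $g_\nu$ therefore satisfies the claim. □

Since $\nu_-<2n^cq^2$, this is the quadratic limitation for arbitrary procedures. We now show that neither end of (1) can be moved substantially.

### 2.1 The First Repetition Time and Random Sampling

Let $T$ be the index of the first restart that repeats an optimum. On a nearly isotropic landscape,

$$P\{T\le t\}\le\frac{t^2}{2}\sum_jp_j^2\le\frac{t^2}{\nu},\qquad P\{T>t\}\le e^{-t(t-1)/(2\nu)} .$$

The second inequality is the birthday bound, combined with the fact that the isotropic $p$ maximizes $P\{T>t\}$ [1, Prop. 2]. So $O(\sqrt\nu)$ expected restarts determine $\nu$ within a constant factor, at any fixed confidence level.

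Alternatively, we may test random points until one is a local optimum. The number of tests is geometric with mean $2^n/\nu$, and it also determines $\nu$ within a constant factor.

### 2.2 The First Hitting Time of a Cap

A cap can be listed by reverse search [11]: starting from $o$, we repeatedly add those neighbours that are high enough and whose steepest step leads into the current list. This takes $O(n^2)$ evaluations per listed point. Every point of the $(h+1)$-cap other than $o$ steps into the $h$-cap, so $a_{h+1}(o)\le(n+1)a_h(o)$.

Let $g$ be $D$-bounded and fix $A\ge1$. Consider the following estimator.

1. Make one restart, ending at $o_0$. Let $h$ be the least integer with $a_h(o_0)\ge A$, or $h=D$ if there is none.
2. Make new restarts until one starts inside the $h$-cap of its own optimum $o$. Let $T$ be their number.
3. List that cap and return $V=2^n/(T\,a_h(o))$.

Weighting by the reciprocal size is the idea used in [4, 5], applied here to a cap instead of a whole basin.

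**Proposition 2.** *Let $0<\alpha<1$. On every $D$-bounded landscape, $P\{\nu<\alpha^2V/4\}\le\alpha$. If the basins are $\kappa$-similar, then*

$$P\{\alpha V/(2\kappa)\le\nu\le2\kappa V/\alpha\}\ge1-\alpha,$$

*and the expected number of evaluations is $O\big(\kappa n^3(D+1)(A+2^n/(\nu A))\big)$.*

**Proof.** Condition on $h$, and put $\theta=2^{-n}\sum_{o'}a_h(o')$ and $Z=\theta2^n/a_h(o)$. Then $V=Z/(\theta T)$. Since $T$ is geometric with mean $1/\theta$, each of the events $\theta T<\alpha/2$ and $\theta T>2/\alpha$ has probability at most $\alpha/2$.

The last starting point is uniform on the union of the caps, so $EZ=\nu$ and $P\{Z>2\nu/\alpha\}\le\alpha/2$. This gives the first claim. Under similarity we always have $\nu/\kappa\le Z\le\kappa\nu$, which gives the second.

Finally, $a_h(o_0)\le(n+1)A$, so $a_h(o)\le\kappa(n+1)A$. Either $h=D$ and $\theta=1$, or $\theta\ge\nu A/(\kappa2^n)$. The cost bound follows. □

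For polynomial $D$ and $\kappa$, a budget $q$ therefore suffices once $\nu\ge\mathrm{poly}(n)\,2^n/q^2$. This matches (1) with $\varepsilon=1$.

Call a procedure *$F$-accurate* on a class if, on each of its landscapes, the output is within a factor $F$ of $\nu$ with probability at least $2/3$.

**Corollary 2.** *(a) On $D$-bounded nearly isotropic landscapes there is an $O(1)$-accurate procedure with budget $\mathrm{poly}(n,D)\,2^{n/3}$. For each $\gamma\in(0,1/3)$ there are $c,\delta>0$ such that, for large $n$ and $D=n^c$, no procedure with budget $2^{\gamma n}$ is $2^{\delta n}$-accurate.*

*(b) If the basins are also $\kappa$-similar, there is an $O(\kappa)$-accurate procedure with budget $\mathrm{poly}(n,D,\kappa)\,2^{n/4}$. For each $\gamma\in(0,1/4)$ the negative statement of (a) holds for this class with $D=\kappa=n^c$.*

**Proof.** Run two estimators in parallel and take the first to finish. In (a) use the two from Sect. 2.1. In (b) use the first repetition time and Prop. 2 with $A=2^{n/4}$. Markov's inequality converts expected cost into a budget.

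For the negative statements, put $q=2^{\gamma n}$ and choose $\varepsilon$ with $(3+\varepsilon)\gamma<1$, taking $\varepsilon=1$ in (b). Then $\nu_+/\nu_->2^{2\delta n}$ for some $\delta>0$. An accurate procedure would distinguish $g_{\nu_-}$ from $g_{\nu_+}$, contrary to Prop. 1. □

## 3 Trees That Cannot Be Told Apart

All trees below are rooted and unordered, and each node has at most two children. An *$(H,C)$-family* is a collection of random trees $\mathcal T_G$, indexed by the powers of two $G$ in some range. The tree $\mathcal T_G$ has height $H$, exactly $G$ nodes at depth $H$ (the *terminals*), and at most $CG$ nodes in all. Some non-terminal nodes, at most one at each depth, are *marked*.

An *explorer* knows the family but not $G$, and has two operations.

- A *draw* generates a new independent copy of $\mathcal T_G$ and selects each unmarked node with probability $1/(CG)$. With the remaining probability the draw is blank. The selected node and its ancestors become known.
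- A *probe* at a known node of any copy makes its children known, the new ones in random order.

The explorer sees only the parent relation among the known nodes. The family is *$(S,Q,\delta)$-blind* if, for every explorer making at most $S$ draws and $Q$ probes, the output distributions for any two values of $G$ are within distance $\delta$.

Increasing $C$ preserves blindness, since it only adds blanks. We may also increase $H$, by putting a path of marked nodes above the root and increasing $C$ by at least as much.

**Proposition 3.** *For each integer $i\ge1$ there is an integer $c_i\ge1$ with the following property. For all integers $N\ge2$ and all $\rho,Q\ge1$ there is a $(\rho^i,Q,1/N)$-blind $(H,C)$-family with $H,C\le N^{c_i}$, defined for all powers of two $G$ with $N^{c_i}\rho Q\le G\le2^N$. For $i=1$ the number of nodes of $\mathcal T_G$ at each depth is non-random.*

The point is that $G$ need exceed $Q$ only by about the $i$-th root of the number of draws. We prove this by induction on $i$.

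Throughout, $N'=80N^2$, and $M=2^J$ is the least power of two with $M\ge N'Q$. We shall choose a power of two $G_0\le N^{O(1)}\rho Q$ and define $\mathcal T_G$ for $G\ge G_0$. We may assume $G_0\le2^N$, since otherwise the range is empty. Put $K=G/G_0$.

### 3.1 Boxes

Hiding a subtree below a random leaf is the standard obstacle to tree size estimation; compare [9]. A *box of width $m$* is a complete binary tree with $m$ leaves. To *attach* a subtree to a box is to make its root a child of an independent, uniformly random leaf. At most two subtrees will be attached to any box. The tree $\mathcal T[m]$ is obtained by replacing each node of $\mathcal T$ by a box of width $m$, attached to the box of its parent.

In a drawn copy the attachments can be generated as follows. Give each box two independent uniform leaves, its *doors*. An attached subtree containing the selected node goes to a further independent uniform leaf. The other attached subtrees, in random order, go to the first and second doors. A box is *opened* when one of its doors is first probed. Until then, it reveals no attachment other than the one on the known path.

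**Proposition 4.** *With at most $Q$ probes, the expected number of opened boxes of width at least $m$ is at most $6Q/m$.*

**Proof.** Given the past, the doors of an unopened box are independent and uniform on its unprobed leaves. While fewer than half of the leaves have been probed, a probe opens the box with probability at most $4/m$. At most $2Q/m$ such boxes ever have half of their leaves probed. □

### 3.2 Trees of a Single Shape

Let $Y_K$ be a path followed by a complete binary tree with $K$ leaves, of a total height to be specified. A *bulk* is a complete binary tree with $G_0$ leaves.

**Proof of Prop. 3 for $i=1$.** Let $G_0$ be the least power of two with $G_0\ge N'(N+1)\rho M$, and give $Y_K$ height $N$. Let $\mathcal T_G$ be $Y_K[M]$ with a bulk attached to each of its $K$ deepest boxes. No node is marked. The height is $N^{O(1)}$ and does not depend on $G$. The boxes contain at most $2M(N+1)K\le2G/(N'\rho)$ nodes, so we can take $C=4$.

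Among $\rho$ draws, a node of a box is selected with probability at most $1/N'$. By Prop. 4, some box is opened with probability at most $6/N'$. Apart from these events, the explorer sees only blanks, bulks, and the boxes on the paths above them. The probability of selecting a bulk node of a given depth does not depend on $G$. Hence any two output distributions are within $14/N'\le1/N$. □

### 3.3 Decoys

With more draws, the explorer will land in the narrow upper part of a tree. The frequency of this event reveals $G$, as in Prop. 2. We shall therefore add *decoys*: trees containing many false copies of this upper part, which are expensive to tell from the true one. The decoys must conceal their own size as well. They are rare, however, so they receive fewer draws, and the induction hypothesis applies to them.

**Proof of Prop. 3, from $i$ to $i+1$.** For $0\le j<J$, take the *inner family* $\mathcal T^{(j)}$ given by the hypothesis with parameters $N'$, $\rho$ and $6M/2^j$. We may assume that all are $(H,C)$-families with $H=(N')^{c_i}$ and $C=2H$. Put

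$$L=H+1,\qquad\eta=\frac1{N'\rho},\qquad\xi_j=\frac{2^j}{M},$$

and let $G_0$ be the least power of two with $G_0\ge6N'L\rho M$. Then $G/2^j$ is in the range of the $j$-th inner family, and $J\le N$.

*Construction.* Our trees consist of *sections* $0,1,\dots$, where section $j$ has $L$ layers of boxes of width $2^j$. Each section is attached to the last layer of the preceding one. A *chain* is a sequence of boxes of equal width, each attached to the previous box.

In a *main tree*, sections $0,\dots,J-1$ are chains of length $L$. Section $J$ is $Y_K[M]$, where $Y_K$ has height $H$, and a bulk is attached to each of its $K$ deepest boxes. The height $H^*=N^{O(1)}$ of this tree does not depend on $G$.

In a *decoy of type $j$*, where $0\le j<J$, sections $0,\dots,j-1$ are the same chains, and section $j$ is $\mathcal T^{(j)}_{G/2^j}[2^j]$. Two subtrees are attached to the box of each inner terminal:

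- a *tail*, which is a path followed by a complete binary tree with $2^j$ leaves at depth $H^*$;
- a chain of width $2^{j+1}$ and length $\ell$. These chains form section $j+1$.

Independently of its inner tree, the decoy is *ordinary* with probability $1-\xi_j$, and then $\ell=L$. Otherwise it is *adjusted*, and $\ell\in\{0,\dots,L\}$ has a distribution chosen in Step 1.

The tree $\mathcal T_G$ is a decoy of each type with probability $\eta$, and a main tree otherwise. It has exactly $G$ terminals. A decoy of type 0 inherits the marks of its inner tree. In all other trees the marked nodes are those of section 0, which is a path.

Say that an inner node *owns* its box and, if it is a terminal, also its tail and chain. In type $j$ it owns at most $2^jW$ nodes, where $W=4L+H^*+4$. A main tree has at most $(4L+2)G$ nodes, and a decoy has at most $(2L+CW)G$. We take $C^*=4CW$, so that $|\mathcal T_G|\le C^*G/2$. This defines an $(H^*,C^*)$-family.

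*Kinds of draws.* The *place* of a selected node is its depth, together with the information whether it lies in a box, a bulk, or a tail of a specified type. Its *rank* is $j$ if it lies in section $j$ or in a tail of type $j$, and $J$ if it lies in a bulk. A draw of rank $j$ is *broken* when a box of section $j-1$ or $j$ is opened in its copy.

Sections $0,\dots,j-2$ of that copy are single chains, whatever its type. Consequently, *until a draw is broken, the distribution of what is seen of its copy depends only on its place.*

A draw is *bad* if the selected node lies

1. in sections $1,\dots,J$ of a main tree, in sections $1,\dots,j-1$ of a decoy of type $j$, or in the box of a marked inner node of a decoy of type $j\ge1$;
2. in section $j+1$ of an adjusted decoy of type $j$;
3. in a bulk; or
4. anywhere else in an adjusted decoy.

All other non-blank draws are *good*. They select nodes owned by unmarked inner nodes of ordinary decoys.

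*Step 1: the places of kinds 1–3 do not reveal $G$.* Fix $1\le j\le J$, and let $z_t$ be the expected number of boxes of kind 1 in layer $t$ of section $j$. Every tree has at most $K$ such boxes in a layer. The expected number of inner terminals contributed by adjusted decoys of type $j-1$ is

$$U=\eta\,\xi_{j-1}\,G/2^{j-1}=\eta G/M .$$

By the choice of $G_0$, we have $z_t\le K\le U/L$. For these decoys set

$$P\{\ell\ge t\}=\frac{L+1-t}{L}-\frac{z_t}{U},\qquad t=1,\dots,L .$$

The right side lies between $(L-t)/L$ and $(L+1-t)/L$, so this defines a distribution.

The expected number of boxes of kinds 1 and 2 together in layer $t$ is now $U(L+1-t)/L$, which is proportional to $G$. So is the expected number of bulks. Since each node is selected with probability $1/(C^*G)$, the probability of a draw of kinds 1–3 at a given place does not depend on $G$.

*Step 2: bad draws are seldom broken.* We claim that at every place of rank $j$,

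$$P\{\text{bad}\mid\text{place}\}\le2^{j+1}/M.\tag{2}$$

This is trivial for bulks. For $j\ge1$, a layer of section $j$ contains in expectation at most $U$ boxes of kinds 1 and 2. It also contains $\eta(1-\xi_{j-1})G/2^{j-1}\ge\eta G/2^j$ good boxes from ordinary decoys of type $j-1$. Hence kinds 1 and 2 contribute at most $2^j/M$. Kind 4 makes up a fraction $\xi_j$ of the draws at this place that fall in tails or in boxes of unmarked inner nodes of type $j$. It therefore contributes at most $2^j/M$ as well, which proves (2).

Given the place of a draw, the run up to the moment when it is broken does not depend on whether it is bad. So being broken and being bad are conditionally independent. By Prop. 4, the expected number of broken draws of rank $j$ is at most $6Q/2^{j-1}$. The probability that some bad draw is broken is therefore at most

$$\sum_{j=0}^J\frac{2^{j+1}}M\cdot\frac{6Q}{2^{j-1}}\le\frac{24(J+1)}{N'}.\tag{3}$$

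*Step 3: simulation.* We simulate an explorer with $\rho^{i+1}$ draws and $Q$ probes, using the inner families but not the value of $G$. To answer a draw, we choose one of the following mutually exclusive actions.

- With the probabilities of Step 1, whose sum is at most $1/2$, return a bad draw of kinds 1–3 at the corresponding place.
- For each $j<J$, with probability $\eta/4$, decide whether the decoy is ordinary or adjusted and make a draw from the $j$-th inner family. Choose a uniform number in $\{1,\dots,2^jW\}$ and select the owned node with that number, leaving out the chain if the decoy is adjusted. Return a blank if the inner draw is blank or there is no such node.
- Otherwise return a blank.

Given the decoy, the second action selects each eligible node with probability

$$\frac\eta4\cdot\frac{2^j}{CG}\cdot\frac1{2^jW}=\frac{\eta}{C^*G},$$

where the factor $\eta$ accounts for the type. This is the correct probability for good draws and for those of kind 4.

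The simulator generates all doors itself. A bad draw is simulated from its place alone, and the simulation stops if it is broken. A good draw in a decoy of type $j$ needs only one inner probe each time a box of section $j$ is opened. Until it stops, the simulation is exact.

The $j$-th inner family receives in expectation at most $\eta\rho^{i+1}=\rho^i/N'$ draws. By Prop. 4 it receives in expectation at most $6Q/2^j\le(6M/2^j)/N'$ probes. We also stop if some inner family is about to exceed $\rho^i$ draws or $6M/2^j$ probes. By Markov's inequality this has probability at most $2J/N'$.

Now replace $G$ by $G'$ in one inner family at a time. Each replacement moves the output distribution of the simulation by at most $1/N'$. Together with (3), the total distance is at most

$$\frac{2\,(24(J+1)+2J)+J}{N'}\le\frac{77N}{N'}\le\frac1N.\qquad\square$$

## 4 From Trees to Landscapes

Each tree will become a basin. Since a procedure may evaluate any point, the embedding must disclose no more than an explorer could learn. It must also use only $O(\log n)$ extra bits, so that the exponents are preserved.

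### 4.1 Labelled Forests

Take an $(H,C)$-family in which $C\ge2$ is a power of two. Fix $k$, and let $\nu G=2^k$. A *label* is a string $y=(x,z)$ of length $k'=k+\log C$, where $x$ has length $k$.

The forest $\mathcal F_\nu$ consists of $\nu$ independent copies of $\mathcal T_G$. Its terminals receive the labels $(x,0)$ by a uniformly random bijection. The non-terminal nodes of each tree are padded with empty slots to a total of $(C-1)G$. These receive the labels with $z\ne0$ by another uniformly random bijection. A *look-up* at $y$ tells whether $y$ is a node and, if so, gives its depth and the labels of its parent and children.

**Proposition 5.** *Let the family be $(nCR,R,1/n)$-blind. Consider those $\nu\ge nR^2$ for which $G=2^k/\nu$ is in its range and $G\ge nRH$. For an algorithm making at most $R$ look-ups, the output distributions on any two such forests $\mathcal F_\nu$ are within distance $O(1/n)$.*

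**Proof.** A label that has been neither looked up nor reported belongs to a uniformly random unassigned slot of its kind. This slot lies in a previously touched tree with probability at most $R/\nu$. Otherwise it is a uniform slot of that kind in a fresh copy of $\mathcal T_G$.

An explorer imitates the latter case by repeating draws. If $z=0$, it waits for a terminal. If $z\ne0$, it waits for a non-terminal or a blank, and reads a blank as an empty slot. This takes at most $C$ draws in expectation. The imitation is exact except that marked nodes are missed, which has probability at most $H/G$.

Each look-up at a node is then answered by one probe, with random unused labels of the appropriate kind given to newly reported nodes. The total probability of a discrepancy, or of more than $nCR$ draws, is at most $R^2/\nu+RH/G+1/n\le3/n$. Blindness completes the proof. □

### 4.2 Routes

We connect the nodes by the two-phase routing of Valiant and Brebner [12], and identify nodes with their labels. For each node $u$ with parent $v$, choose an independent uniform $w(u)\in\{0,1\}^{k'}$. The *route* $y_0=u,\dots,y_{2k'}=v$ replaces the bits of $u$ by those of $w(u)$ from left to right, and then replaces these by the bits of $v$. The *list at $y$* describes all routes through $y$, including their complete courses and the depths of their endpoints.

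**Proposition 6.** *For any fixed labelled forest, the answers to $t$ adaptive requests for lists can be generated, with exactly the right joint distribution, using $O(k't)$ look-ups in expectation.*

**Proof.** Give the edge from $u$ to $v$ two *addresses*: $(u,0)$, and either $(v,1)$ or $(v,2)$, according to the order of the labels of the children of $v$. Two look-ups determine whether an address belongs to an edge and, if so, identify that edge.

The list at $y$ is obtained from $2(k'+1)$ questions of the form "which edges have an address in $I$ and $w\in B$, and what are their values of $w$?" For step $s$ of the first phase, $I$ prescribes the last $k'-s$ bits of $u$ and $B$ prescribes the first $s$ bits of $w$. In the second phase, $I$ prescribes the first $s$ bits of $v$ and $B$ prescribes the last $k'-s$ bits of $w$. With $\beta=2^{-k'}|B|$ we always have $\beta|I|\le2$, and no edge has both addresses in $I$.

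We sample the values of $w$ only when needed, and call an edge *exposed* once its value is fixed. Given the past, the unexposed values are independent. Each is uniform outside the union of the sets $B$ from earlier questions involving its addresses.

When a question arrives, add $\beta$ to the *load* of every address in $I$. If a load exceeds $1/4$ for the first time, look up that address. If it belongs to an unexposed edge, expose the edge by sampling from its conditional distribution. A question adds total load at most 2, so this happens at most 8 times per question on average.

Every edge that is still unexposed has had at most half of its possible values excluded. Hence, if it has an address in $I$, its conditional probability $\pi$ of $w\in B$ is at most $2\beta\le1/2$.

Choose each address in $I$ of load at most $1/4$ independently with probability $2\beta$, and look it up. If it belongs to an unexposed edge, compute $\pi$ and accept the edge with probability $\pi/(2\beta)$. Expose an accepted edge with a uniform non-excluded value in $B$. Finally, report all exposed edges that satisfy the question. Every edge is reported with the correct probability, independently of the others, and at most 4 addresses are chosen in expectation. □

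Suppose now that $k'<n$. The number of routes through a given $y$ is a sum of independent indicators with mean at most $3(k'+1)\le3n$. By the Chernoff bound it exceeds $18n$ with probability at most $2^{-18n}$. We condition on the event that this happens at no $y$, which changes the distribution by at most $2^{-17n}$.

Two routes *conflict* if they contain points at Hamming distance at most 1. Each route conflicts with at most $36n^3$ others. We colour the routes by a one-round rule, in the manner of Linial [13]. Read labels as integers, and let $P(u)$ be the least prime that divides none of the differences $u-u'$ with conflicting $u'$. These differences have fewer than $36n^4$ prime factors in total, so $P(u)\le n^5$ for large $n$.

The pairs $(P(u),\,u\bmod P(u))$ are distinct for conflicting routes. Encode this pair as a string $e(u)$ of even weight and fixed length $\lambda=O(\log n)$, called the *colour* of $u$. For a root put $e(u)=0$.

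### 4.3 The Objective Function

Assume $H,C\le n^{O(1)}$. Write $|\cdot|$ for Hamming weight and $d_H$ for Hamming distance. Let $r=O(\log n)$ be such that $\varphi=(r+1)2^{-r}$ satisfies $2Cn^2\varphi\le1/n$. Choose $k$ so that $n=k'+\lambda+3+r$. A point of the search space is written as

$$(y,e,s,b)\in\{0,1\}^{k'}\times\{0,1\}^\lambda\times\{0,1\}^3\times\{0,1\}^r,\qquad y=(x,z).$$

Let $\sigma(y)$ be the string $10$ if $|y|$ is even and $01$ otherwise. For a node $u$ of depth $d$, put $f(u)=2n(H+1-d)$. The following points are *raised*, and are said to belong to $u$. In the last three rows $u$ is not a root, and its route is $y_0=u,\dots,y_{2k'}=v$.

| Kind | Point | Value of $g$ |
|---|---|---|
| hub | $(u,e,\sigma(u)0,0)$, any $e$ | $f(u)-d_H(e,e(u))$ |
| exit | $(u,e(u),\sigma(u)1,0)$ | $f(u)+1$ |
| track | $(y_t,e(u),111,0)$ | $f(u)+2+t$ |
| entry | $(v,e(u),\sigma(v)1,0)$ | $f(u)+2k'+3$ |

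If a route visits a point more than once, its last index $t$ is used. The colouring ensures that no point receives two values. All other points have the value

$$g=-2(|z|+|e|+|s|)-|b|.$$

Raised points have positive values, and the others do not. After adding the constant $2n$, which we omit below, the landscape is $2n(H+2)$-bounded.

**Proposition 7.** *This landscape has exactly $\nu$ local optima and is nearly isotropic. If all trees have the same number of nodes at each depth, its basins are $n^{O(1)}$-similar.*

**Proof.** First, adjacent raised points belong to the same tree. There are three cases.

- If they differ in $y$, the parity code $\sigma$ forces both to be track points. Their colours agree, so they lie on the same route.
- If they differ in $e$, both lie in one hub, because colours have even weight.
- If they differ in $s$, one is an exit or an entry. The other lies in the hub of that endpoint or on the track of the same route.

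Values increase strictly through the hub of $u$ to the point with $e=e(u)$, and then through the exit, the track and the entry to the hub of the parent. The last step is an increase because $2k'+3+\lambda<2n$. Thus every raised point has a better raised neighbour, except for the best hub point of each root. These $\nu$ points have the maximum value $2n(H+1)$. An ascent from a raised point stays among the raised points of its tree and ends at its root.

From a point that is not raised, the ascent either steps onto a raised point or clears a bit outside $x$. If there is no bit to clear, the point is $((x,0),0,000,0)$, whose only raised neighbour is in the hub of the terminal $(x,0)$. So there are exactly $\nu$ optima.

A point with $|b|\ge2$ has no raised neighbour. Its ascent first clears $z,e,s$, then clears $b$, and then enters the hub of the terminal $(x,0)$. Each tree has $G$ terminals, so each basin contains exactly $(1-\varphi)2^n/\nu$ such points.

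Any other point in the basin has its $x$-part within distance 1 of the $x$-part of a raised point of the tree. This allows at most $CG(2k'+1)(k+1)\le2Cn^2G$ values of $x$. It therefore adds at most $2Cn^2\varphi\,2^n/\nu$ points, and near isotropy follows.

For the last claim, let $n_d$ be the common number of nodes of depth at most $d$, so that $n_{d+1}\le3n_d$. At most $n^{O(1)}$ raised points belong to a node $u$. Their values differ from $f(u)$ by less than $2n$, and one equals $f(u)$. For $h<2n(H+1)$ a cap contains only raised points, so with $d=\lfloor h/(2n)\rfloor$,

$$n_d\le a_h(o)\le n^{O(1)}n_{d+1}\le n^{O(1)}n_d .$$

For larger $h$ we have $G\le a_h(o)\le2\cdot2^n/\nu=2^{n-k+1}G$, and $n-k=O(\log n)$. □

### 4.4 Proof of Proposition 1

Put $i=\lceil1/\varepsilon\rceil$ and $R=\lceil n^5q\rceil$, and let $C$ be the least power of two with $C\ge n^{c_i}$. Apply Prop. 3 with

$$N=n,\qquad Q=R,\qquad\rho=(nCR)^{1/i}.$$

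This gives an $(nCR,R,1/n)$-blind $(H,C)$-family with $H\le n^{c_i}$. Choose $k=n-O(\log n)$ as in Sect. 4.3. If $c$ is large enough, (1) implies

$$\nu\ge nR^2,\qquad G=2^k/\nu\ge n^{c_i+1}\rho R .$$

So $G$ is in the range of the family and the conditions of Prop. 5 hold. Let $g_\nu$ be the landscape built from $\mathcal F_\nu$. Part (a) and the statement for $\varepsilon=1$ follow from Props. 3 and 7.

To evaluate $g_\nu$ at $(y,e,s,b)$, it suffices to have one look-up at $y$, the list at $y$, and the colours of the routes in that list. These colours are determined by the lists at all points within distance 1 of those routes. Thus one evaluation needs $O(n^3)$ lists.

Generate the lists by Prop. 6, stopping if one contains more than $18n$ routes. Up to an error of $O(2^{-17n})$, this simulates a procedure with budget $q$ using $O(n^4q)$ look-ups in expectation. The simulation does not use $\nu$, and it exceeds $R$ look-ups with probability $O(1/n)$. Prop. 5 now gives (b), after increasing $c$ if necessary. □

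## 5 Conclusions and Further Work

We asked whether the quadratic growth of confidence bounds for $\nu$ is a defect of repetition-based methods. On nearly isotropic, polynomially bounded landscapes it is a feature of the black-box problem. Up to polynomial factors and an arbitrarily small loss in the exponent, the worst-case cost of estimating $\nu$ is $\min\{\sqrt\nu,\,2^n/\nu\}$. In particular, no polynomial budget separates polynomially many optima from $2^n/\mathrm{poly}(n)$ of them on all such landscapes.

Similarity of profiles is a more useful assumption than equality of sizes. Under it the cost of polynomial-factor accuracy falls to $\min\{\sqrt\nu,\sqrt{2^n/\nu}\}$, up to polynomial factors. The lower confidence bound from the first hitting time of a cap stays valid when this assumption fails.

The lower bounds concern specially constructed landscapes. They do not rule out faster methods for structured problems such as $NK$ landscapes or vertex cover. Two questions also remain within the model. Our basins are equal only up to a factor $1\pm1/n$, and we have not proved Prop. 1 for exactly equal basins. Also, the degree of the polynomial bounding the objective values grows as $\varepsilon\to0$. It would be interesting to know the cost when every ascent has length $O(n)$.
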